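# Level spacings of consistent base-invariant random-matrix ensembles: from superstatistics to the Rosenzweig–Porter transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local level statistics of real symmetric and complex Hermitian ensembles that are base invariant and consistent, that is, corners of an infinite invariant matrix. This class contains superstatistical random matrix theory. Apart from the degenerate case of a scalar plus a matrix of rank at most $N$, all but $o(N)$ of the $N$ levels follow one of two laws. Either they lie in cells with Wigner–Dyson statistics, or they reproduce the spectrum of an explicit Rosenzweig–Porter matrix. If almost all spacings exceed $e^{-o(\sqrt N)}$ times the width of the spectrum, the locally unfolded statistics is Wigner–Dyson. The exponent is sharp. At the threshold, one base-invariant ensemble displays the Rosenzweig–Porter crossover at every value of the coupling. Beyond it, any stationary ergodic sequence of positive spacings with finite mean can occur, including Poisson's.

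## I. INTRODUCTION

The Gaussian orthogonal and unitary ensembles (GOE and GUE) of random matrix theory (RMT) are singled out by two properties: their matrix elements are independent, and their law is the same in every basis [1]. Their levels obey Wigner–Dyson (WD) statistics, whereas integrable systems are expected to have Poisson spacings [2]. A model of a mixed system must therefore give up one of the two properties.

Rosenzweig and Porter [3] gave up invariance by adding a Gaussian matrix to a diagonal one. The crossover in this model (RP) was computed in the unitary case by Kunz and Shapiro [4]. Its two limiting phases have been established rigorously for regular diagonal parts [5, 6].

The superstatistics of Beck and Cohen [7] suggests giving up independence instead. Abul-Magd [8, 9] averaged the Gaussian ensembles over their variance. He pictured a mixed spectrum as a collection of chaotic cells with a fluctuating mean spacing $D$, which leads to the nearest-neighbor-spacing (NNS) distribution
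$$P(s)=\int f(D)\,P_{\rm GE}(s,D)\,dD. \tag{1}$$
He also expected base invariance to prevent such a theory from reaching nearly integrable systems. Special invariant models with other statistics are known in the unitary class [10, 11]. Products of Ginibre matrices pass from equidistant to WD levels as Dyson's Brownian motion does [12]. Poisson statistics has also been found in the tails of heavy-tailed invariant ensembles [13]. These examples leave open what a base-invariant theory can describe in general.

Invariance alone imposes nothing, since any spectrum can be conjugated by a random rotation. The ensembles of [8] have one more property: they extend to every dimension. All invariant ensembles with this property were parametrized by Pickrell [14] and by Olshanski and Vershik [15]; the real case is contained in [16]. Their extreme eigenvalues are understood [17]. In the bulk, the closest result we know is Metcalfe's sine-kernel theorem for corners of unitarily invariant matrices with a convergent spectral distribution [18].

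The present paper describes almost all levels of every such ensemble, in both symmetry classes, with no regularity assumed of the parameters. Section II states the results and derives the main estimate on the eigenvalue distribution. Section III locates the levels, and Section IV proves the theorems on the NNS distribution. Section V constructs the transition from order to chaos, and Section VI concludes. The Appendix proves a criterion for WD statistics. It combines the synchronous coupling of Dyson's Brownian motions [19], the monotonicity of gaps found by Tsai [20], and an $L^1$ argument modeled on the theory of attractive particle systems [21].

## II. FORMALISM

### A. Superstatistics and base invariance

Let $\beta=1$ for real symmetric and $\beta=2$ for complex Hermitian matrices. An $N\times N$ ensemble is *consistent* if it is the corner of an infinite random matrix whose corners are all invariant under orthogonal, respectively unitary, conjugation. The infinite matrix may depend on $N$. By [14, 15] and [16, Theorems 1.13 and 1.16], the consistent ensembles are exactly the mixtures of the laws
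$$H=\gamma+\sigma G+\sum_{k\ge1}x_k(\xi_k\xi_k^*-1). \tag{2}$$
Here $G$ is a GOE or GUE matrix whose off-diagonal entries have variance one, and the $\xi_k$ are independent standard Gaussian vectors. The real parameters satisfy $\sigma\ge0$, $|x_1|\ge|x_2|\ge\cdots$ and $\sum x_k^2<\infty$.

Thus (2) with fluctuating parameters is the most general consistent superstatistics. The theory of [8] is the case in which only $\sigma$ is nonzero. Our estimates are uniform in the parameters, so we fix them; mixtures follow by conditioning. Put
$$\tau_m^2=\sigma^2+\sum_{k>m}x_k^2 .$$
The condition $\tau_N>0$ excludes only a scalar plus a matrix of rank at most $N$. It makes the spectrum almost surely simple, because the discriminant is then a nonzero polynomial in Gaussian variables.

We write $\lesssim$ for an inequality up to an absolute constant, and $\prec$ for one up to a fixed power of $\log N$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly in the parameters. We use the following standard Gaussian estimates [22], for large $N$.

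* **(G1)** If $X$ is $m\times N$ standard Gaussian and $m\ge4N$, then $\|X^*X-m\|\lesssim\sqrt{mN}$ and $\|(X^*X)^{-1}\|\lesssim1/m$ in $L^{16}$.
* **(G2)** If $\Xi$ is $N\times m$ standard Gaussian and $m\le N$, then $N^{-2}\le\Xi^*\Xi\le5N$ w.h.p. If $N-m\ge N/\log N$, then also $\Xi^*\Xi\succ N$ w.h.p.
* **(G3)** $\|\sigma G+\sum x_k(\xi_k\xi_k^*-1)\|\lesssim\sqrt N\,\tau_0+N|x_1|$ in $L^{16}$.
* **(G4)** $\mathbb E\|TGT\|\lesssim\|T\|\,\|T\|_{\rm HS}$ for a positive diagonal matrix $T$.

### B. Cells and resolved levels

Let $E_1\ge\dots\ge E_N$ be the levels. Divide their spacings into consecutive *cells* of $K$ spacings, discarding the remainder. Let $D_p$ be the mean spacing in cell $p$, and let $s^{(p)}\in\mathbb R^K$ be its vector of spacings divided by $D_p$.

For each $p$ choose a function $\Phi_p$ that is 1-Lipschitz for the norm $\|s\|=K^{-1}\sum|s_j|$. Let $\langle\Phi_p\rangle$ be its mean over $K$ consecutive WD spacings, that is, the large-size limit for the unfolded circular ensemble [1]. The deviation of the cell from WD statistics is
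$$e_p=|\Phi_p(s^{(p)})-\langle\Phi_p\rangle|\le2 .$$

**Theorem 1.** (a) For all parameters, all $K<N$ and all $L\ge1$,
$$\frac KN\,\mathbb E\sum_pe_p\,\mathbf 1\{D_p>(E_1-E_N)e^{-L}\}\lesssim\Big(\frac{KL^2}N\Big)^{1/5}+K^{-1/3}.$$
(b) If $\tau_N>0$ and $L\ge\log(\tau_0/\tau_N)+N^{1/4}$, the indicator may be omitted at the cost of an additive $o(1)$.

When $L=o(\sqrt N)$, the bound tends to zero if $K\to\infty$ slowly. Part (b) therefore covers every fixed ensemble with $\sigma>0$, and every one whose $x_k$ decay no faster than a power.

Taking $\Phi_p(s)=K^{-1}\sum\varphi(s_j)$ shows that almost every cell then has the WD spacing histogram. This proves the cell picture behind (1), with the exact WD law as $P_{\rm GE}$ and the empirical law of the $D_p$ as $f$. It also shows that, in this regime, the departure from WD statistics disappears under local unfolding.

To go beyond the threshold we attach levels to parameters. For $k\le N$, put $E_{(k)}=E_j$ if $x_k$ is the $j$th largest positive parameter, and $E_{(k)}=E_{N+1-j}$ if it is the $j$th most negative one. Ties are broken by the index. Fix $\eta=1/100$ and $r=N^{2\eta}$. For a power of two $y$, define
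$$I=\{k:N^{-1/8}y\le|x_k|\le N^{1/8}y\},\qquad n=N-\#\{k:|x_k|>N^{1/8}y\},$$
$$a_k(x)=\sqrt n\,(1-x/x_k),\qquad\Psi(x)=\sum_{k\in I}\frac1{r+|a_k(x)|}.$$
Call $y$ *admissible* if
$$n\ge N/\log N,\qquad\sigma^2+\sum_{|x_k|<N^{-1/8}y}x_k^2\le N^{3/4}y^2. \tag{3}$$
An index $i$ with $y\le|x_i|<2y$ is *resolved* if $y$ is admissible and $\Psi(x_i)\le N^\eta$. We then call the level $E_{(i)}$ resolved too. The function $\Psi$ measures the density of parameters on the relative scale $N^{-1/2}$.

**Theorem 2.** Let $i$ be resolved. Put
$$J=\{k:x_k/x_i>0,\ |\log(x_k/x_i)|\le N^{-1/4}\},\qquad b_k=\sqrt{N-i}\,\log(x_k/x_i).$$
Let $\mu_k$, $k\in J$, be the eigenvalues of the RP matrix
$$H_{\rm RP}={\rm diag}(b_k)_{k\in J}+G,$$
labeled in the same order as the $b_k$. There are a coupling of $H$ with $H_{\rm RP}$ and a random number $z_0$ such that, w.h.p., for all $k\in J$ with $|b_k|\le N^{1/10}$,
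$$\frac{E_{(k)}-z_0}{x_i\sqrt{N-i}}=\mu_k+O\big(N^{-1/10}(r+|b_k|)\big). \tag{4}$$

**Theorem 3.** Let $\tau_N>0$, $K\to\infty$ and $K\le N^{1/400}$. Let $p(j)$ be the cell containing the spacing $E_j-E_{j+1}$, where there is one. Then, uniformly in the parameters and the test functions,
$$\frac1N\sum_{j:\ E_j\text{ not resolved}}\mathbb E\,e_{p(j)}\longrightarrow0 .$$

Theorems 2 and 3 together describe all but $o(N)$ levels.

### C. Eigenvalue distribution

The following criterion is proved in the Appendix.

**Lemma 4.** Let $t_1<\dots<t_n$, $n\le N$, have a probability density proportional to $\prod_{i<j}(t_j-t_i)^\beta e^{W(t)}$, with $W$ smooth on $\mathbb R^n$. Suppose that
$$\sum_i(\mathbb E\kappa_i^2)^{1/2}\le\kappa N,\qquad\text{where }\kappa_i=\frac{(\partial_iW-\partial_{i+1}W)_+}{t_{i+1}-t_i}.$$
Divide a run of consecutive spacings into cells of size $K$, with mean spacings $d_p$ and deviations $e_p$. Then for every $d>0$,
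$$\frac KN\,\mathbb E\sum_pe_p\mathbf 1\{d_p\le d\}\lesssim(\kappa Kd^2+1/K)^{1/3}.$$

The main point of this section is that every ensemble (2) satisfies this hypothesis with $\kappa\lesssim N$, once energy is measured logarithmically from a suitable origin. Fix $c\in[0,\tau_{8N}]$ and put
$$\Omega=\gamma-\sum_{k\le8N}x_k-c .$$
For a cell lying strictly on one side of $\Omega$, let $d_p$ be the mean spacing of the numbers $\log|E_j-\Omega|$. For the other cells put $d_p=\infty$.

**Proposition 5.** For all parameters and all $d>0$,
$$\frac KN\,\mathbb E\sum_pe_p\mathbf 1\{0<d_p<d\}\lesssim(NKd^2+1/K)^{1/3}. \tag{5}$$

*Proof.* We may assume that $N$ is large and $NKd^2\le1$. The left side is lower semicontinuous under weak convergence of $H-\Omega$. We may therefore assume that finitely many $x_k$ are nonzero and that $0<\sigma\le|x_{8N}|$. To reach this case:

* replace zeros among the first $8N$ parameters by a small number;
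* replace $\sigma$ and a far tail by many small equal parameters with the same sum of squares;
* add a small Gaussian term.

*Step 1: groups.* Write
$$H-\Omega=B_-+B_0+R,\qquad R=c+\sigma G+\sum_{k>8N}x_k(\xi_k\xi_k^*-1).$$
Here $B_0$ and $B_-$ are the sums of $x_k\xi_k\xi_k^*$ over the larger and the smaller sign class among $k\le8N$. Sort the indices $k>8N$ by the sign of $x_k$ and the dyadic interval containing $|x_k|$. The classes with at least $4N$ members are groups $j=1,2,\dots$. The remaining indices are *idle*.

Group $j\ge0$ has $n_j\ge4N$ members and contributes $B_j=X_j^*\Sigma_jX_j$. The Gaussian matrix $X_j$ has rows $\xi_k^*$, and $\Sigma_j={\rm diag}(x_k)$. Define $X_-$ likewise. Let $y_0=|x_{8N}|$, and for $j\ge1$ let $y_j$ be the least $|x_k|$ in group $j$. Put
$$\rho^2=\sum_{j\ge0}n_jy_j^2,\qquad\theta_j=n_jy_j^2/\rho^2 .$$
The idle parameters have sum of squares $\lesssim Ny_0^2$, so $\tau_{8N}\lesssim\rho$. By (G1) and (G3), in $L^{16}$,
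$$\|R\|\lesssim\sqrt N\rho,\qquad\|B_j^{-1}\|\lesssim1/(n_jy_j). \tag{6}$$

Polar decomposition of $|\Sigma_j|^{1/2}X_j$ gives the density of $B_j$ on its cone of definite matrices:
$$P_j(B)\propto|\det B|^{\alpha_j}\,\mathbb E_V\exp\big(-\tfrac\beta2{\rm Tr}\,V^*\Sigma_j^{-1}VB\big),\qquad2\alpha_j=\beta(n_j-N+1)-2 .$$
Here $V$ is a uniform $n_j\times N$ isometry. Extended by zero, $P_j$ is $C^2$ with rapidly decreasing derivatives. For invertible $g$, the same formula gives
$$\frac{P_j(g^*Bg)}{P_j(B)}=\mathbb E\big[e^{\ell_j(g)}\,\big|\,B_j=B\big],\qquad\ell_j(g)=2\alpha_j\log|\det g|-\tfrac\beta2\big(\|X_jg\|_{\rm HS}^2-\|X_j\|_{\rm HS}^2\big).$$
Consider a curve $g$ through the identity. By Jensen's inequality, the second derivative of $\log P_j(g^*Bg)$ is at least the conditional mean of
$$\ell_j''={\rm Re\,Tr}\big[(2\alpha_j-\beta X_j^*X_j)g''-2\alpha_j(g')^2\big]-\beta\|X_jg'\|_{\rm HS}^2 . \tag{7}$$

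*Step 2: a deformation.* The density $P$ of $H-\Omega$ is smooth, positive and invariant. Fix a matrix $h$ and two orthonormal eigenvectors $u,u'$ of it. Put
$$Z=uu'^*+u'u^*,\qquad T_vA=e^{vZ/2}Ae^{vZ/2},\qquad\Delta_v=T_vR-R .$$
Write $P(T_vh)$ as an integral over $X_-$, the $B_j$ with $j\ge1$, and the idle and Gaussian terms. The matrix $B_0$ is determined by these variables. Substitute
$$X_-\mapsto X_-e^{vZ/2},\qquad B_j\mapsto B_j+\theta_j\Delta_v\quad(j\ge1).$$
The argument of $P_0$ becomes $T_vB_0+\theta_0\Delta_v$. The Jacobian is $\det(\theta_0+(1-\theta_0)T_v)$. It is log-convex in $v$, because $T_v$ is a one-parameter group with a symmetric generator.

The second derivative of the logarithm of an integral is at least the weighted mean of the second derivative of the logarithm of its integrand. Points where the integrand vanishes contribute nonnegatively. It thus suffices to bound each factor at $v=0$.

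The Gaussian weight of $X_-$ contributes at least $-\beta\|X_-\|^2$. For the other factors, use (7) with
$$g=(1+\theta_jB_j^{-1}\Delta_v)^{1/2}\quad(j\ge1),\qquad g=(1-\theta_0B_0^{-1}\Delta_{-v})^{1/2}e^{vZ/2}\quad(j=0).$$
The square roots are defined by power series, and $g^*B_jg$ is the required argument in each case. The trace norms of $\Delta'$ and $\Delta''$ are $\lesssim\|R\|$. Put $\epsilon_j=\theta_j\|B_j^{-1}\|\|R\|$, and let $S_j$ be the self-adjoint part of $(\alpha_j-\frac\beta2X_j^*X_j)B_j^{-1}$. Then
$$\ell_j''\ge\theta_j{\rm Tr}\,S_j\Delta''-C(n_j+\|X_j\|^2)\epsilon_j^2\quad(j\ge1),\qquad\ell_0''\ge-C(N+\|X_0\|^2)(1+\epsilon_0^2).$$
Consequently
$$\partial_v^2\log P(T_vh)\big|_{v=0}\ge-\mathbb E[\mathcal K\mid H-\Omega=h], \tag{8}$$
where the following quantity does not depend on $u,u'$:
$$\mathcal K=C\Big[N+\|X_-\|^2+\|X_0\|^2+\sum_{j\ge0}(n_j+\|X_j\|^2)\epsilon_j^2+\|R\|\Big\|\sum_{j\ge1}\theta_jS_j\Big\|\Big].$$

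*Step 3: $\|\mathcal K\|_{L^2}\lesssim N$.* By (6), $\epsilon_j\lesssim(N\theta_j/n_j)^{1/2}$ in $L^8$. Since $\sum\theta_j=1$, all terms but the last are $\lesssim N$ in $L^2$.

The matrices $Y_j=\theta_jS_j$ are independent and invariant. They have mean zero, because $\mathbb E[S_j\mid B_j]=\nabla\log P_j(B_j)$. By (G1), $\|Y_j\|\lesssim\sqrt{N\theta_j}/\rho$ in $L^4$. For such matrices
$$\Big\|\,\big\|\sum Y_j\big\|\,\Big\|_{L^4}^2\lesssim\sum\big\|\,\|Y_j\|\,\big\|_{L^4}^2 .$$
For the scalar parts this is the Marcinkiewicz–Zygmund inequality. For the traceless parts, condition on the spectra. Each quadratic form at a fixed unit vector is then subgaussian with variance parameter $C\|Y_j\|^2/N$, and a union bound over a net of $9^{2N}$ vectors gives the claim. Hence $\|\sum Y_j\|\lesssim\sqrt N/\rho$ in $L^4$, and (6) bounds the last term of $\mathcal K$.

*Step 4: logarithmic energies.* Condition on the number of levels above $\Omega$ and on the levels below it. Write the positive eigenvalues of $H-\Omega$ as $e^{t_1}<\dots<e^{t_n}$. Their density has the form required in Lemma 4, with
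$$W=\log P+\sum_it_i+\beta\sum_{i<j}\log\frac{e^{t_j}-e^{t_i}}{t_j-t_i}+\beta\sum_i\sum_{E_l<\Omega}\log(e^{t_i}+\Omega-E_l).$$
The terms after $\log P$ are symmetric and convex in $t$; for the second sum, write the quotient as $\int_0^1e^{qt_i+(1-q)t_j}dq$. They therefore contribute nonnegatively to $\partial_{i+1}W-\partial_iW$.

Take $u,u'$ to be the eigenvectors of $e^{t_i}$ and $e^{t_{i+1}}$, and let $g_i=t_{i+1}-t_i$. The map $T_v$ preserves the determinant of their $2\times2$ block and multiplies its trace by $\cosh v$. Thus $t_i+t_{i+1}$ is constant, and $\cosh(g_i/2)$ is multiplied by $\cosh v$. The left side of (8) therefore equals
$$\coth(g_i/2)\,(\partial_{i+1}-\partial_i)\log P .$$
It follows that $\kappa_i\le\frac12\mathbb E[\mathcal K\mid H]$.

Apply Lemma 4 conditionally, and average using Step 3 and concavity. Treat the levels below $\Omega$ in the same way. The order of the spacings is immaterial, since the WD law is invariant under reversal. Finally, when $d_p<d$, the unfolded vectors of a cell in the variables $E$ and $t$ differ in norm by $O(Kd)$. Since $Kd\le(NKd^2)^{1/3}$, this proves (5). ∎

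## III. LEVEL DENSITY

We first locate the levels up to powers of $N$. Assume $\tau=\tau_N>0$, and call an index $k$ *high* if $|x_k|\ge N^5\tau$. High indices satisfy $k\le N$.

**Lemma 6.** One can choose $c\in[0,\tau_{8N}]$ so that the following hold w.h.p.

1. For high $k$, $N^{-3}\le(E_{(k)}-\Omega)/x_k\le N^3$. All other levels satisfy $|E_j-\Omega|\le N^7\tau$. Also $\|H-\Omega\|\le2N^2\tau_0$.
2. At most $N^{4/5}$ levels satisfy $|E_j-\Omega|<\tau e^{-N^{1/4}}$.

*Proof.* Let $\Xi=(\xi_1,\dots,\xi_N)$. By (G3), w.h.p. $H-\Omega$ differs from $\Xi\,{\rm diag}(x_k)\,\Xi^*$ by at most $N^2\tau$ in norm. By (G2) and Ostrowski's theorem on congruent matrices, the ordered eigenvalues of the latter matrix are the ordered $x_k$ multiplied by factors in $[N^{-2},5N]$. Weyl's inequality gives statement 1.

Suppose that $\tau>N|x_N|$. Then $\tau_{8N}\ge\tau/2$. Averaged over $c$, the expected number of levels in statement 2 is at most $4Ne^{-N^{1/4}}$, so some $c$ works.

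Suppose instead that $\tau\le N|x_N|$, and take $c=0$. The determinant of $H-\Omega$ is affine in each of the radial variables $|\xi_k|^2$, $k\le N$. Extracting them successively gives
$$|\det(H-\Omega)|=|\det\widehat\Xi|^2\prod_{k\le N}|x_k|\,\big||\xi_k|^2+c_k\big|.$$
Here $\widehat\Xi$ is $\Xi$ with normalized columns, and $c_k$ is independent of $|\xi_k|$. The variable $|\xi_k|^2$ has a bounded density, so the negative part of $\log||\xi_k|^2+c_k|$ has bounded mean. Markov's inequality and (G2) give, w.h.p.,
$$|\det(H-\Omega)|\ge N^{-5N}\prod_{k\le N}|x_k| .$$
On the other hand, $|E_{(k)}-\Omega|\le N^4|x_k|$ for every $k\le N$. If $m$ levels satisfy the inequality in statement 2, the determinant is at most $N^{4N}e^{-mN^{1/4}}\prod|x_k|$. Hence $m\le9N^{3/4}\log N$. ∎

We next count levels near an admissible scale. Let $n_+$ denote the number of positive eigenvalues of a matrix, and put $\Omega_y=\gamma-\sum_{|x_k|\ge N^{-1/8}y}x_k$.

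**Lemma 7.** Let $y$ be admissible. There is a random function $z$ on $[y/2,4y]$, satisfying $z(x)=nx(1+o(1))$ and $z'(x)=n(1+o(1))$ w.h.p., with the following property.

Fix $x\in[y/2,4y]$ with $\Psi(x)\le N^\eta$. Put $A={\rm diag}(a_k(x))_{k\in I}$ and
$$\mathcal W_u=r+|u|+|A|,\qquad[M]_u=\|\mathcal W_u^{-1/2}M\mathcal W_u^{-1/2}\| .$$
There is a GOE or GUE matrix $G$ indexed by $I$ such that, w.h.p., for all $|u|\le N^{1/9}$, the number of levels above $\Omega_y+z(x)+x\sqrt n\,u$ is
$$\#\{k:x_k>N^{1/8}y\}-\#\{k\in I:x_k<0\}+n_+(A-u+G+\mathcal E_u), \tag{9}$$
where $[G]_u=o(1)$ and $[\mathcal E_u]_u\le N^{-1/8+2\eta}$.

*Proof.* Scale so that $y=1$. The bound on $\Psi$ gives $|I|\lesssim N^{5/8+\eta}$. Write
$$H-\Omega_y=H'+\Xi\Sigma\Xi^*,$$
where $\Xi$ and $\Sigma$ collect the vectors and parameters in $I$. By (3), (G2) and (G3), w.h.p. $H'$ has $n$ eigenvalues of modulus $\prec N^{7/8}$. Its other eigenvalues have modulus $\succ N^{9/8}$ and the signs of the parameters exceeding $N^{1/8}$ in modulus. Condition on such an $H'$.

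Let $\Pi$ be the spectral projection onto the $n$ small eigenvalues, and let $Q(z)=z(z-H')^{-1}$. For $n/4\le z\le8n$,
$$\|Q(z)-\Pi\|\prec N^{-1/8},\qquad\|Q'(z)\|\prec N^{-9/8}. \tag{10}$$
Define $z(x)$ by $z=x\,{\rm Tr}\,Q(z)$. The asymptotics of $z$ and $z'$ follow from (10). More precisely, $|z(x)/(nx)-1|\prec N^{-1/8}$.

Compute the inertia of
$$\begin{pmatrix}H'-z&\Xi\\ \Xi^*&-\Sigma^{-1}\end{pmatrix}$$
by its two Schur complements. This shows that the number of eigenvalues of $H-\Omega_y$ above $z$ is given by (9), with last term $n_+(\Xi^*Q(z)\Xi-z\Sigma^{-1})$.

Put $Q_0=Q(z(x))$. Use $x/x_k=1-a_k/\sqrt n$, together with (10) and (G2). At $z=z(x)+x\sqrt n\,u$ this gives
$$n^{-1/2}\big(\Xi^*Q(z)\Xi-z\Sigma^{-1}\big)=A-u+n^{-1/2}(\Xi^*Q_0\Xi-{\rm Tr}\,Q_0)+\mathcal E'_u,\qquad[\mathcal E'_u]_u\prec N^{-1/8}.$$
Replacing $Q_0$ by $\Pi$ changes each entry of the fluctuating term by $\prec N^{-1/8}$ in $L^2$.

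Now use Bartlett's decomposition $\Xi^*\Pi\Xi=TT^*$. The matrix $T$ is lower triangular with independent entries. They are standard Gaussian below the diagonal, and $\beta T_{kk}^2$ has a $\chi^2$ law with $\beta(n-k+1)$ degrees of freedom. Set $G_{kl}=T_{kl}$ for $k>l$, and couple $G_{kk}$ with $T_{kk}^2$ by quantiles. The entries of $n^{-1/2}(TT^*-n)-G$ are then $\lesssim((1+|I|)/n)^{1/2}\prec N^{-1/8}$ in $L^2$.

We have ${\rm Tr}\,\mathcal W_0^{-1}=\Psi(x)\le N^\eta$. A matrix whose entries are at most $\epsilon$ in $L^2$ therefore satisfies
$$\mathbb E[M]_0\le\mathbb E\|\mathcal W_0^{-1/2}M\mathcal W_0^{-1/2}\|_{\rm HS}\le\epsilon N^\eta. \tag{11}$$
By (G4), $\mathbb E[G]_0\lesssim(N^\eta/r)^{1/2}=N^{-\eta/2}$. Markov's inequality and $[M]_u\le[M]_0$ finish the proof. ∎

At $u=0$, the matrix in (9) lies between $A-\mathcal W_0/2$ and $A+\mathcal W_0/2$. Every negative parameter has $a_k>r$. Hence, w.h.p., the positive parameters in $I$ satisfy
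$$a_k(x)>r\ \Rightarrow\ E_{(k)}>\Omega_y+z(x),\qquad a_k(x)<-r\ \Rightarrow\ E_{(k)}\le\Omega_y+z(x). \tag{12}$$
Negative parameters are treated by changing $H$ to $-H$.

## IV. NEAREST-NEIGHBOR-SPACING DISTRIBUTION

### A. Chaotic spectra

*Proof of Theorem 1.* We may assume $KL^2\le N$. Put $w=E_1-E_N$ and take $c=0$. Consider the cells on one side of $\Omega$ with $D_p>we^{-L}$. All but the innermost lie at distance at least $we^{-L}$ from $\Omega$, within an interval of length $w$. Their total logarithmic length is therefore at most $\log(1+e^L)\le2L$.

It follows that $O(1+L/(Kd))$ of the cells counted in (a) have $d_p\ge d$. By (5), the left side of (a) is
$$\lesssim(NKd^2+1/K)^{1/3}+K/N+L/(Nd).$$
The choice $d=(L/N)(KL^2/N)^{-1/5}$ proves (a).

For (b), choose $c$ by Lemma 6. With high probability, all but $N^{4/5}$ consecutive levels lie in two intervals of logarithmic length $O(L)$. The same calculation applies. ∎

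### B. Resolved levels

*Proof of Theorem 2.* Assume $x_i>0$, and apply Lemma 7 with $x=x_i$. Put $J^c=I\setminus J$. On $J^c$ we have $|a_k|\succ N^{1/4}$. After conjugation by $\mathcal W_u^{-1/2}$, the $J^c$ block of $A-u+G+\mathcal E_u$ is ${\rm sgn}\,A+o(1)$. It is thus invertible, with the inertia of $A_{J^c}$.

Put $\epsilon=N^{-1/10}$ and $Y=(A_{J^c}+G_{J^c})^{-1}$. In the weighted norm, removing $u$ from the $J^c$ block costs $\prec N^{1/9-1/4}$, and removing $\mathcal E_u$ costs $O(N^{-1/8+2\eta})$. Up to an error of weighted norm $O(\epsilon)$, the Schur complement on $J$ is therefore
$$A_J-u+G_J-G_{JJ^c}YG_{J^cJ}.$$

The matrix $Y$ is independent of $G_{JJ^c}$. With high probability it has the form $\mathcal W_0^{-1/2}M\mathcal W_0^{-1/2}$ with $\|M\|\le2$. Hence
$$|{\rm Tr}\,Y|\le2N^\eta,\qquad\|Y\|_{\rm HS}\prec N^{\eta/2-1/8}.$$
Conditionally on $Y$, the entries of $G_{JJ^c}YG_{J^cJ}-{\rm Tr}\,Y$ are $\lesssim\|Y\|_{\rm HS}$ in $L^2$. By (11), this matrix also has weighted norm $O(\epsilon)$ w.h.p.

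Since $0\le n-(N-i)\le|I|$, we have $a_k=b_k(1+O(N^{-1/4}))$ on $J$. Put $B={\rm diag}(b_k)$ and $v=u+{\rm Tr}\,Y$. The count (9) now equals the number of positive parameters larger than those in $J$, plus
$$n_+(B+G_J-v+\mathcal E''),\qquad\pm\mathcal E''\le C\epsilon\,(r+|v|+|B|). \tag{13}$$

It remains to show that $\mathcal E''$ barely moves the eigenvalues. Put $\mathcal W=r+|B|$, so that $\|\mathcal W^{-1/2}G_J\mathcal W^{-1/2}\|=o(1)$. For $|\theta|\le C\epsilon$, let $\mu_k(\theta)$ be the eigenvalues of $B+\theta\mathcal W+G_J$. The min–max principle gives
$$\mu_k(\theta)=b_k+o(1)(r+|b_k|). \tag{14}$$
Let $\psi$ be a corresponding unit eigenvector. Pairing the eigenvalue equation with $({\rm sgn}B)\psi$ gives
$$\langle\psi,|B|\psi\rangle\le|\mu_k(\theta)|+o(1)\langle\psi,\mathcal W\psi\rangle .$$
Thus $\mu_k'(\theta)=\langle\psi,\mathcal W\psi\rangle\lesssim r+|b_k|$ for almost every $\theta$.

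For a large constant $C'$, the eigenvalue labeled $k$ in (13) is consequently positive at $v=\mu_k-C'\epsilon(r+|b_k|)$ and negative at $v=\mu_k+C'\epsilon(r+|b_k|)$. When $|b_k|\le N^{1/10}$, both values lie in the range allowed by Lemma 7. They enclose $E_{(k)}$, and this proves (4) with
$$z_0=\Omega_y+z(x_i)-x_i\sqrt n\,{\rm Tr}\,Y .$$
Replacing $\sqrt n$ by $\sqrt{N-i}$ is within the stated error. ∎

### C. The remaining levels

*Proof of Theorem 3.* Choose $\Omega$ by Lemma 6. We cover the unresolved levels, apart from $o(N)$ in expectation, by intervals. There will be $\prec N^{1-3\eta}$ intervals, of total length $\prec N^{1/2-\eta/2}$ in the variable $\log|E-\Omega|$.

*Low levels.* By Lemma 6, all but $N^{4/5}$ of the levels not attached to high indices lie in two intervals of logarithmic length $O(N^{1/4})$. We also discard the indices $i\le N$ whose scale has $n<N/\log N$. They satisfy $i>N-N/\log N$.

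*Crowded scales.* Consider the scales $y\ge N^5\tau/2$, which contain all high indices. Call $y$ *crowded* if the second condition in (3) fails or if $|I|>N^{1/2+\eta/2}$. At these scales the set $I$ contains only indices $k\le N$. The parameters beyond $N$, together with $\sigma$, contribute at most $\tau^2$ to (3). Moreover,
$$\sum_y|I|\lesssim N\log N,\qquad\sum_y\ \sum_{k\le N,\ |x_k|<y}x_k^2/y^2\lesssim N .$$
There are thus $\prec N^{1/2-\eta/2}$ crowded scales. By Lemma 6, the levels attached to each of them lie in two intervals of logarithmic length $O(\log N)$.

*Other scales.* Let $y$ be admissible and not crowded, and consider positive parameters; negative ones are symmetric. Put
$$U_y=\{x\in(y/2,4y):\Psi(x)>N^\eta/2\}.$$
Integrating term by term gives $\int_{y/2}^{4y}\Psi(x)\,dx/x\prec|I|/\sqrt N$. Hence $U_y$ has logarithmic length $\prec|I|N^{-1/2-\eta}$, which is $o(1)$. An unresolved $x_i\in[y,2y)$ therefore lies in a component $(x',x'')$ of $U_y$ with $\Psi(x')=\Psi(x'')=N^\eta/2$.

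We claim that $a_i(x')>r$. Otherwise, the identity
$$a_k(x')=(x'/x_i)\,a_k(x_i)+a_i(x')$$
would give $\Psi(x')\ge\Psi(x_i)/2>N^\eta/2$. Similarly $a_i(x'')<-r$. By (12), w.h.p. $E_{(i)}$ lies between $\Omega_y+z(x')$ and $\Omega_y+z(x'')$.

By (3), $|\Omega_y-\Omega|\lesssim N^{7/8}y$. The estimates on $z$ then show that this energy interval has logarithmic length $\lesssim\log(x''/x')$. Summed over all $y$, the lengths of the components are $\prec N^{1/2-\eta}$. Each component used has length $\gtrsim r/\sqrt N$, so there are $\prec N^{1-3\eta}$ of them. The failure probabilities are uniformly $o(1)$, so the expected number of exceptional levels is $o(N)$. This completes the covering.

The cells that straddle an endpoint of a covering interval contain $\prec KN^{1-3\eta}$ levels. Put $d=N^{-1/2-\eta/4}$. The cells inside the intervals with $d_p\ge d$ contain $\prec N^{1-\eta/4}$ levels. By (5), the remaining cells contribute
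$$\lesssim(KN^{-\eta/2}+1/K)^{1/3}\longrightarrow0 .\qquad∎$$

## V. TRANSITION FROM ORDER TO CHAOS

Let $(w_k)$ be a stationary ergodic sequence of positive numbers with mean one, and put $\Gamma_k=w_1+\dots+w_k$. Consider the superstatistical ensemble
$$\gamma=\sigma=0,\qquad x_k=\exp(-c\,\Gamma_k^\alpha),\qquad c,\alpha>0 .$$
It is a single invariant infinite matrix. Fix $u\in(0,1)$ and put $i=\lfloor uN\rfloor$.

**Corollary 8.**

(a) If $\alpha<1/2$, then $\frac KN\mathbb E\sum_pe_p\to0$ when $K\to\infty$ slowly enough.

(b) If $\alpha=1/2$, then $i$ is resolved with probability tending to one, so (4) applies. For bounded $k-i$, the diagonal spacings of $H_{\rm RP}$ are $b_k-b_{k+1}=\Delta\,w_{k+1}(1+o(1))$ in probability, where
$$\Delta=\frac c2\sqrt{\frac{1-u}u}.$$

(c) If $1/2<\alpha<3/5$, the spacings near $E_i$, divided by $c\alpha\,x_i(N-i)\,i^{\alpha-1}$, converge in finite-dimensional law to $(w_k)$.

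(d) Let $\alpha=1/2$, $w_k\equiv1$, $K\to\infty$ and $K\le N^{1/400}$. For every $c>0$, the cells near rank $uN$ are not WD when $u$ is small enough.

For independent exponential $w_k$, part (b) gives the RP model with a Poisson diagonal of mean spacing $\Delta$ and unit coupling. Its transition parameter $1/\Delta$ takes every positive value along one spectrum. Part (c) gives Poisson statistics itself. In part (d), $\log(\tau_0/\tau_N)\sim c\sqrt N$. The range $L=o(\sqrt N)$ in Theorem 1 therefore cannot be extended to any positive multiple of $\sqrt N$.

*Proof.* Since $\Gamma_k\sim k$, we have $\log(\tau_0/\tau_N)=O(N^\alpha)$ almost surely. Theorem 1(b) gives (a).

Let $1/2\le\alpha<3/5$. By stationarity and the ergodic theorem, with probability tending to one,
$$|\Gamma_k-\Gamma_i|\ge|k-i|/2\qquad\text{whenever }|k-i|\ge\log N .$$
Hence $|I|\prec N^{1-\alpha}$, $\sum_{k>i}x_k^2/x_i^2\prec N^{1/2}$ and $\Psi(x_i)\prec1$. So $i$ is resolved. For bounded $k-i$, Taylor's formula gives
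$$b_k-b_{k+1}=\Delta_Nw_{k+1}(1+o(1)),\qquad\Delta_N=c\alpha\sqrt{N-i}\;i^{\alpha-1}.$$
This proves (b).

In (c), $\Delta_N\asymp N^{\alpha-1/2}$. Use the weight $\mathcal W=\sqrt{\Delta_N}+|B|$, for which ${\rm Tr}\,\mathcal W^{-1}\prec1$. By (G4), $\pm G\le o(1)\mathcal W$. Thus $\mu_k=b_k+o(\Delta_N)$ for bounded $k-i$, and (4) proves (c).

For (d), realize the $\mu_k$ as Dyson's Brownian motion at time one, started from the $b_k$:
$$d\mu_k=\sqrt{2/\beta}\,dB_k+\sum_{l\ne k}\frac{dt}{\mu_k-\mu_l}.$$
The gap $g_k=\mu_k-\mu_{k+1}$ has drift at most $2/g_k$. On the block $|b_k|\le N^{1/20}$, Itô's formula gives $\mathbb Eg_k^2\le\Delta^2+8+o(1)$. By (14), the average of $g_k$ over this block is $\Delta+o(1)$ w.h.p. The average of $\mathbb E(g_k-\Delta)^2$ is therefore at most $8+o(1)$.

Take $\Phi(s)=\|s-(1,\dots,1)\|$. By (4), the mean of $\Phi(s^{(p)})$ over the cells in the block is at most $6/\Delta+o(1)$. But $\langle\Phi\rangle$ is a positive constant independent of $K$, and $\Delta\to\infty$ as $u\to0$. ∎

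## VI. SUMMARY AND CONCLUSION

Within the class of consistent ensembles, giving up independence leads locally to the same statistics as giving up invariance in the manner of Rosenzweig and Porter. The fluctuating parameters $x_k$ act as the diagonal elements of an RP matrix on a logarithmic energy scale, with coupling $(N-i)^{-1/2}$ at rank $i$.

This settles the scope of the superstatistical approach of [8]. Its cell picture is a theorem whenever the spectrum spans a range $e^{o(\sqrt N)}$, and the intermediate distributions (1) are then an effect of the varying mean spacing. Base invariance does permit the integrable limit, but only when the range reaches $e^{c\sqrt N}$.

The WD statements concern almost all cells, rather than a prescribed energy or a spectral edge. Invariant ensembles that are not consistent lie outside the classification.

## APPENDIX

We prove Lemma 4. We may assume $\kappa>0$ and $\vartheta:=\kappa Kd^2+1/K\le1$. Let $g_i=t_{i+1}-t_i$ for $1\le i<n$, and set $g_i=\infty$ for all other integers $i$.

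**1. The reference gas.** Let $(\omega_i)_{i\in\mathbb Z}$ be the periodic sequence of unfolded spacings of the circular ensemble with $M$ levels. We let $M\to\infty$ at the end.

The density of the spacings is a product of powers of sines and is log-concave on the simplex; see [23] for related uses of log-concavity. Each $\omega_i$ is thus log-concave with mean one, which gives $\mathbb E\omega_i^2\le2$. Keeping only neighboring pairs shows that the Hessian of minus the log-density dominates ${\rm diag}(\beta/\omega_i^2)$. The Brascamp–Lieb inequality [24] gives
$${\rm Var}\,\Phi\le2/m \tag{15}$$
for every function $\Phi$ of $m\le M$ consecutive spacings that is 1-Lipschitz in the normalized $\ell^1$ norm.

**2. A coupling.** Fix $\delta>0$, and put $y=\delta\omega$ and $z_i=\max(g_i,y_i)$. For a sequence of gaps and $k\notin\{i,i+1\}$, let $\pi_{ik}$ be the reciprocal of the product of the distances from level $k$ to levels $i$ and $i+1$. It is zero if these distances are infinite. Put $S=\{i:g_i<y_i\}$ and
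$$\mathcal D=\beta\sum_{i\in S}y_i\sum_k\big[\pi_{ik}(y)-\pi_{ik}(z)\big].$$
All terms are nonnegative. We claim that $g$ and $y$ can be coupled so that
$$\mathbb E\mathcal D\le2\kappa N\delta. \tag{16}$$

Run the stationary Langevin diffusions of the two gases, with drift equal to the gradient of the log-density. Use the same noise $\sqrt2\,dB_i$ for the labels $1,\dots,n$.

Neither diffusion collides or explodes. Both are symmetric for a finite measure. Since $\beta\ge1$, logarithmic cutoffs near collisions and ordinary cutoffs at infinity tend to one with vanishing Dirichlet energy. This implies recurrence, and hence conservativeness [25, Section 1.6].

In both gases, the interaction gives gap $i$ the drift
$$F_i(g)=2\beta/g_i-\beta g_i\sum_k\pi_{ik}(g).$$
The function $F_i$ increases in every gap other than the $i$th. For the finite gas,
$$\sum_{i=1}^{n-1}F_i(g)=\beta\sum_{k<n}\frac1{t_n-t_k}+\beta\sum_{k>1}\frac1{t_k-t_1}$$
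decreases in every gap. Since $z\ge g$, with equality off $S$, these two facts give
$$\sum_{i\in S}[F_i(z)-F_i(g)]\le\sum_{i=1}^{n-1}[F_i(z)-F_i(g)]\le0 .$$
Also $\sum_{i\in S}[F_i(z)-F_i(y)]=\mathcal D$.

The noise cancels in $y_i-g_i$. Hence $V=\sum_i(y_i-g_i)_+$ is locally Lipschitz in time, and almost everywhere
$$\dot V=\sum_{i\in S}\big[F_i(y)-F_i(g)+\partial_iW-\partial_{i+1}W\big]\le-\mathcal D+\sum_i\kappa_iy_i .$$
Integrating and using stationarity gives
$$\mathbb E\int_0^T\mathcal D\le N\delta+\sqrt2\,\kappa N\delta\,T .$$
Sampling at a uniform time in $[0,2/\kappa]$ proves (16).

**3. Blocks.** For a block $Q$ of $m$ consecutive indices, define
$$a=\frac1{m\delta}\sum_Q(y_i-g_i)_+,\qquad\tilde b=\frac1{m\delta}\sum_Q(g_i-y_i)_+,\qquad b=\min(\tilde b,1).$$
Call $Q$ *regular* if the $y_i$ sum to at most $4m\delta$ over $Q$ and its two neighboring blocks of size $m$. By (15), this fails with probability $O(1/m)$.

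Let $Q$ be regular and $i\in Q\cap S$. On one side of $i$ within $Q$, the gaps $z$ exceed $y$ by at least $bm\delta/2$ in total. For $m$ levels $k$ in the neighboring block on that side, both distances in $\pi_{ik}(y)$ are at most $4m\delta$. Therefore
$$\pi_{ik}(y)-\pi_{ik}(z)\ge b/(144m^2\delta^2).$$
Since $\sum_{Q\cap S}y_i\ge am\delta$, the block contributes at least $ab/(144\delta)$ to $\mathcal D$. By (16), any fixed family of disjoint blocks satisfies
$$\sum_Q\mathbb E\big[ab\,\mathbf 1\{Q\text{ regular}\}\big]\lesssim\kappa N\delta^2. \tag{17}$$

**4. Choice of scale.** Merge the cells into nested dyadic blocks of $m=2^jK$ indices. The length of a block is the sum of its $g_i$. Put $\ell=Kd$. Every cell with $d_p\le d$ belongs to a unique maximal block of length at most $\ell$.

At level $j$ there are at most $N/m$ candidates for such a block. For every $\delta\le\ell/m$,
$$\kappa\delta^2m+1/m\le2^{-j}\vartheta. \tag{18}$$

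First consider a maximal block $Q$ of length less than $\ell/8$. Its parent has length greater than $\ell$. Use the coupling with $\delta=\ell/(4m)$. Outside an event of probability $O(1/m)$, the parent is regular, its $y$-length is at most $5\ell/8$, and the $y$-length of $Q$ is at least $3\ell/16$. The parent then has $a\ge1/8$ and $b\ge3/4$.

By (17) and (18), the expected number of such $Q$ is $\lesssim(N/m)2^{-j}\vartheta$. Summed over $j$, their contribution to the left side of Lemma 4 is $O(\vartheta)$.

Now consider a maximal block with length in $[\ell/8,\ell]$. Put $\epsilon=\vartheta^{1/3}$. Its mean gap lies in $[\delta,(1+\epsilon)\delta]$ for one of $O(1/\epsilon)$ fixed values $\delta\le\ell/m$. Use the coupling for that value.

For a vector $w$ indexed by $Q$, let $R_Q(w)$ be the average over the cells $p\subset Q$ of
$$|\Phi_p(w^{(p)})-\langle\Phi_p\rangle|+|{\rm mean}(w^{(p)})-1| .$$
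The function $R_Q$ is 2-Lipschitz. For large $M$, (15) gives $\mathbb ER_Q(\omega)\lesssim K^{-1/2}\le\epsilon$ and ${\rm Var}\,R_Q(\omega)\lesssim1/m$. The average $\bar e_Q$ of the $e_p$ in $Q$ satisfies
$$\bar e_Q\le R_Q(g/\delta)\le R_Q(\omega)+2(a+\tilde b).$$
The choice of $\delta$ gives $|\tilde b-a|\le\epsilon+R_Q(\omega)$. On a regular block $a\le4$, so $\min(a,\tilde b)^2\le4ab$. It follows that
$$\bar e_Q\lesssim\epsilon+\zeta_Q\le2\epsilon+\zeta_Q^2/\epsilon,$$
where
$$\zeta_Q^2=ab\,\mathbf 1\{Q\text{ regular}\}+\mathbf 1\{Q\text{ not regular}\}+\big(R_Q(\omega)-\mathbb ER_Q(\omega)\big)^2 .$$

For each $j$ and $\delta$, (17) and (18) bound the sum of $\mathbb E\zeta_Q^2$ over the candidate blocks by $C(N/m)2^{-j}\vartheta$. Different pairs $(j,\delta)$ may use different couplings, because the quantity being estimated depends only on $g$.

The maximal blocks are disjoint, so the terms $\epsilon$ contribute $O(\epsilon)$ in total. Summing the other terms over $\delta$ and $j$ gives $O(\vartheta/\epsilon^2)$. Both are $O(\vartheta^{1/3})$, which proves Lemma 4. ∎
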